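\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\dd}{{\rm d}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Dynamical Optimal Transport of Discrete Time Systems by Deterministic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when deterministic state feedback realizes the optimal transport cost of a discrete time control system. The equivalence theorem of Wu and Rantzer asserts this for absolutely continuous initial distributions, but we show that its hypotheses do not suffice. We then prove a purification theorem: a diffuse distribution of trajectories can be replaced by a feedback that reaches exactly the same target at arbitrarily small extra cost. For controllable time-invariant analytic systems with absolutely continuous marginals and an integrable cost bound, it follows that the feedback, Monge and Kantorovich values agree. Neither compact inputs nor continuity of the point-to-point cost is needed. For a generic perturbation of a coercive Lagrangian, an optimal feedback exists and is unique. A second criterion allows singular targets and systems that are not globally controllable. For linear systems we give a necessary and sufficient rank condition, which all time-invariant systems satisfy.
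\end{abstract}

\section{Introduction}

Steering a probability distribution through a control system is an optimal transport problem whose cost comes from optimal control \cite{CGP}. It can be posed statically, over maps or couplings, or dynamically, over controllers. The two static values agree for continuous costs and atomless initial distributions \cite{Pratelli}. In continuous time, the passage to a dynamic problem goes back to \cite{BB} and has been carried to Lagrangian and nonholonomic systems \cite{BeBu,AL}.

Dynamical optimal transport in discrete time (dDOT) has a difficulty of its own. A transport map assigns destinations according to the \emph{initial} state, whereas a feedback sees only the \emph{current} state. Trajectories that meet can never be separated again. Thus even an optimal Monge map need not be realizable by feedback.

General results on dDOT avoid this difficulty by randomizing the input. Reachability by stochastic feedback is proved in \cite{EGB}, the randomized value is identified with a Kantorovich value in \cite[Corollary 4.2]{TLD}, and entropy-regularized steering of nonlinear systems is treated in \cite{IK}. Deterministic controllers are known for linear-quadratic problems \cite{HdB} and for the integrator with quadratic cost \cite{MMN}. In \cite{TLD} they are obtained when the optimal coupling at each stage is induced by a map, for instance when the cost-to-go is twisted and the intermediate distribution has a density. The purification theorem of \cite{FP} for Markov decision processes needs atomless transitions and preserves finitely many criteria. Here the transitions are Dirac masses, and the target imposes infinitely many constraints.

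The closest work is that of Wu and Rantzer \cite{WR}. They assume a compact input set and a point-to-point cost that is finite, continuous and integrably bounded. Their Theorem~1 states that the Monge, Kantorovich, lifted, feedback and Bellman-dual values coincide when the initial distribution is absolutely continuous. The feedback part of that statement is false in this generality (Examples \ref{ex:atom} and \ref{ex:plateau}): in Step~1 of its proof, an input chosen as a function of the initial state is used as a function of the current state.

We establish the feedback equivalence by a different argument, which also applies outside the hypotheses of \cite{WR}. There are three contributions.
\begin{enumerate}
\item \textbf{Purification with Exact Marginals}: On Polish spaces and for arbitrary nonnegative Borel Lagrangians, every diffuse plan can be replaced by a feedback with the same initial and terminal distributions and arbitrarily small extra cost.
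\item \textbf{Equivalence for Nonlinear Systems}: We prove equality of the values for analytic systems without continuity of the point-to-point cost, and give a criterion for smooth systems without global controllability. No twist condition or convexity of the Lagrangian is used. We also obtain generic existence and uniqueness of the optimal feedback.
\item \textbf{A Characterization for Linear Systems}: A rank condition determines exactly which time-varying linear systems satisfy the equivalence for all data.
\end{enumerate}

Several ideas are borrowed. For a single step, the purification theorem is close to Sudakov's representation of doubly stochastic densities as mixtures of maps \cite{Sud}. Approximate purification under conditional atomlessness is due to Aumann et al.\ \cite{AKRRW}. Setting aside a reserve to correct the final error is the absorbing method of combinatorics \cite{RRS}. The genericity argument follows Ma\~n\'e \cite{Mane}; see \cite[Appendix A]{MR} for generic uniqueness of couplings. What is new is that the input is made a function of the current state at all times simultaneously, with both marginals kept exact.

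\emph{Notations and terminologies:} We write $\cI[i,j]=\{i,\dots,j\}$. The law of a map $S$ under a finite measure $\eta$ is the pushforward $S_\#\eta$. The total variation norm of a measure is $\|\cdot\|$, and for a pair of measures the two norms are added. Upper and lower semicontinuous are abbreviated usc and lsc.

A \emph{domain} is a closed subset $D$ of a manifold of positive dimension such that each point of $D$ has a chart in which $D$ is convex with nonempty interior. Manifolds without boundary, boxes, balls and their products are domains. A smooth ($C^\infty$) or analytic map on $D$ is the restriction of such a map on a neighborhood of $D$. Absolute continuity (a.c.) on a domain refers to a Riemannian volume $\vol$.

We use two selection theorems for a Borel subset of a product of Polish spaces \cite[Theorems 18.1 and 18.10]{Kechris}. It admits a universally measurable selection over its projection (Jankov--von Neumann). If its sections are countable, it is a countable union of graphs of Borel maps defined on Borel sets (Lusin--Novikov).

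\section{Theoretical foundations}

Let $X,U$ be Polish spaces and $T\ge2$. Consider
\begin{equation}
x_{k+1}=f_k(x_k,u_k),\qquad k\in\cI[1,T-1],
\end{equation}
with continuous $f_k:X\times U\to X$ and Borel Lagrangians $L_k:X\times U\to[0,\infty]$. A \emph{curve} is a point $\gamma=(x_1,u_1,\dots,u_{T-1})$ of $\Omega=X\times U^{T-1}$. We regard $x_k$ and $u_k$ as continuous functions on $\Omega$, and set $E=(x_1,x_T)$,
\[
\cA=\sum_{k=1}^{T-1}L_k(x_k,u_k),\qquad c(x,y)=\inf_{E(\gamma)=(x,y)}\cA(\gamma),
\]
with $\inf\emptyset=\infty$. The cost $c$ is universally measurable, since $\{c<r\}=E(\{\cA<r\})$.

A finite measure $\eta$ on $\Omega$ has \emph{cost} $J(\eta)=\int\cA\,\dd\eta$ and \emph{ends} $\partial\eta=((x_1)_\#\eta,(x_T)_\#\eta)$. Fix probability measures $\mu_1,\mu_T$ on $X$. A \emph{plan} is a measure on $\Omega$ with ends $(\mu_1,\mu_T)$. Apart from $\cK_{\rm ac}$ and $\cK^*$, the values below are those of \cite{WR}.

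\begin{problem}[Static transport]
$\cM$ is the infimum of $\int c(x,S(x))\dd\mu_1$ over Borel maps with $S_\#\mu_1=\mu_T$. $\cK$ is the infimum of $\int c\,\dd\pi$ over couplings $\pi$ of $\mu_1$ and $\mu_T$. We write $\cK_{\rm ac}$ when $\pi\ll\mu_1\otimes\mu_T$ is required, and $\cK^*$ when $c$ is replaced by its usc envelope $c^*$.
\end{problem}

\begin{problem}[Lifted and feedback dDOT]
$\cD_1$ is the infimum of $J$ over all plans. $\cD_2$ is its infimum over \emph{feedback plans}, that is, plans under which $u_k=\kappa_k(x_k)$ almost surely for some Borel maps $\kappa_k:X\to U$.
\end{problem}

\begin{problem}[Dual formulations]
$\mathcal{KR}$ is the supremum of $\int\phi\,\dd\mu_1-\int\varphi\,\dd\mu_T$ over integrable pairs with $\phi(x)-\varphi(y)\le c(x,y)$. $\cC_2$ is the supremum of $\int v_1\dd\mu_1-\int v_T\dd\mu_T$ over continuous $v_1,\dots,v_T$ with $v_1^-\in L^1(\mu_1)$, $v_T\in L^1(\mu_T)$ and
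\begin{equation}\label{eq:bell}
v_k(x)\le\inf_u\{L_k(x,u)+v_{k+1}(f_k(x,u))\}.
\end{equation}
$\cC_1$ is the same supremum with equality in \eqref{eq:bell}.
\end{problem}

Write $x_T=F_k(x_k,u_k,\dots,u_{T-1})$. A state $z$ is \emph{locked} at time $k<T$ if $F_k(z,\cdot)$ is constant. The locked states form a closed set $Z_k$, and successors of locked states are locked. We call a finite measure $\eta$ on $\Omega$ \emph{diffuse} if

\smallskip
\noindent(D1) $E_\#\eta\ll\mu_1\otimes\mu_T$;

\noindent(D2) $\eta\{x_k=g(x_T),\ x_k\notin Z_k\}=0$ for every $k<T$ and every Borel map $g:X\to X$.
\smallskip

Both properties pass to finite sums and to measures $\eta'\ll\eta$. By the Lusin--Novikov theorem, (D2) holds exactly when the conditional law of $x_k$ given $x_T$ almost surely has no atom outside $Z_k$.

The Lagrangian is \emph{coercive} if each $L_k$ is finite and continuous and $\{(x,u):x\in K,\ L_k(x,u)\le r\}$ is compact for all compact $K$ and all $r$. For compact $U$, every finite continuous Lagrangian is coercive. When $U$ is a domain, the system \emph{has no plateaus} if the level sets of $F_k(z,\cdot)$ have zero volume whenever $z\notin Z_k$. Analytic systems with connected $U$ have no plateaus, by the identity theorem.

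We consider two alternative sets of hypotheses. In both, the $L_k$ are usc and $\mu_1$ is a.c.

\textbf{Assumption A1}: $X$ and $U$ are connected domains in analytic manifolds. Each $f_k$ is analytic and its image has positive volume. The target $\mu_T$ is a.c., and
\begin{equation}\label{eq:bound}
c(x,y)\le g_1(x)+g_T(y)
\end{equation}
for some real-valued $g_1\in L^1(\mu_1)$ and $g_T\in L^1(\mu_T)$.

\textbf{Assumption A2}: $X$ is a domain without boundary, $U$ is a domain, the $f_k$ are smooth, and the system has no plateaus. Either all $D_xf_k$ are everywhere invertible, or $U$ has no boundary and all $f_k$ are submersions.

\begin{rem}
The bound \eqref{eq:bound} is Assumption H2 of \cite{WR}. It makes $f_{T-1}$ surjective, so the condition on the images in A1 is automatic for time-invariant systems. Assumption A2 contains no controllability hypothesis and no condition on $\mu_T$. Its conditions on the dynamics hold for any system obtained by sampling an analytic control system with complete flows, with inputs held constant in a connected domain.
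\end{rem}

Let $\mathcal B$ be the complete metric space of tuples $\ell=(\ell_k)_{k<T}$ of bounded continuous nonnegative functions on $X\times U$, with the uniform distance. We can now state the main result. Item 1) consists of standard facts, compare \cite{WR,TLD}; Items 2)--5) are the contribution.

\begin{thm}\label{thm:main}
1) We always have
\[
\cD_2\ge\cM\ge\cK=\cD_1,\qquad \cK\le\cK_{\rm ac}\le\cK^*.
\]
If the Lagrangian is coercive, then $\cK=\mathcal{KR}=\cC_1=\cC_2$.

2) $\cD_2\le J(\eta)$ for every diffuse plan $\eta$.

3) Under A1, $\cD_2=\cM=\cK$. Hence, for a coercive Lagrangian,
\[
\cM=\cD_2=\cC_2=\cC_1=\cK=\mathcal{KR}=\cD_1.
\]

4) Under A2, $\cD_2\le\cK_{\rm ac}$. In particular, $\cD_2=\cM=\cK$ if $c$ is usc, or if $c$ is usc at almost every point with respect to some optimal coupling, or if $\mu_T$ is purely atomic.

5) Let $L$ be coercive and $\cK<\infty$. Suppose that $\cD_2=\cK$ for every Lagrangian $L+\ell$ with $\ell\in\mathcal B$, as is the case under A1. Then for all $\ell$ in a dense $G_\delta$ subset of $\mathcal B$, the problem with Lagrangian $L+\ell$ has exactly one optimal plan, and it is a feedback plan. Its closed-loop map induces the unique optimal coupling. If $v$ maximizes the corresponding $\cC_2$, then $\kappa_k(x_k)$ almost surely attains the infimum in \eqref{eq:bell}.
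\end{thm}

\begin{IEEEproof}
\textbf{Item 1).} Every plan satisfies $J(\eta)\ge\int c\,\dd E_\#\eta$, and under a feedback plan $x_T$ is a function of $x_1$. Hence $\cD_1\ge\cK$ and $\cD_2\ge\cM\ge\cK$. Conversely, over $\{(j-1)\eps\le c<j\eps\}$ we can measurably select curves of action less than $j\eps$. This lifts any coupling of finite cost to a plan with extra cost at most $\eps$. So $\cD_1=\cK$.

Let $\pi$ be a coupling with $\int c^*\dd\pi<\infty$. The open set $\{c^*<j\eps\}$ is a countable union of open rectangles. Split the restriction of $\pi$ to $\{(j-1)\eps\le c^*<j\eps\}$ into countably many pieces, each carried by one of these rectangles. Replace each nonzero piece by the product of its marginals, divided by its mass. The sum over all pieces and all $j$ is a coupling $\pi'\ll\mu_1\otimes\mu_T$ with
\begin{equation}\label{eq:block}
\int c\,\dd\pi'\le\int c^*\dd\pi+\eps.
\end{equation}
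Thus $\cK_{\rm ac}\le\cK^*$.

Now let $L$ be coercive. By induction over time, the sets $\{x_1\in K,\ \cA\le r\}$ are compact for compact $K$, so $c$ is lsc. For an lsc cost with values in $[0,\infty]$, Kantorovich duality \cite[Theorem 5.10]{Villani} gives $\cK=\mathcal{KR}$, and bounded continuous pairs $(\phi,\varphi)$ suffice in the supremum. Given such a pair, solve \eqref{eq:bell} backwards with equality from $v_T=\varphi$. Each $v_k$ is finite and bounded below. It is usc as an infimum of continuous functions, and lsc by coercivity. Moreover $v_1(x)=\inf_y\{c(x,y)+\varphi(y)\}\ge\phi(x)$. Therefore $\cK\le\cC_1\le\cC_2$. Summing \eqref{eq:bell} along curves gives $\cC_2\le\cD_1$.

\textbf{Item 2).} We first remove most of the randomness at one time and at a finite resolution.

\emph{Claim.} Let $\eta$ be a diffuse plan of finite cost, $k<T$ and $0<\eps<1$. Let $\chi:U\to\cI[1,N]$ be Borel. Then there are a diffuse plan $\eta'$ and a Borel map $a:X\to\cI[1,N]$ with
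\[
J(\eta')\le J(\eta)+2\eps,\qquad \eta'\{\chi(u_k)\ne a(x_k)\}\le\eps.
\]

Steps 1)--4) prove the Claim. Call $\chi(u_k)$ the \emph{color} of a curve, $(x_1,u_1,\dots,u_{k-1})$ its \emph{head}, and $(x_k,u_k,\dots,u_{T-1})$ its \emph{tail}. For a finite measure $\sigma$ on $\Omega$, let $\hat\sigma$ be the measure under which head and tail keep their laws and are conditionally independent given $x_k$. Then $\partial\hat\sigma=\partial\sigma$. Since the action is a sum over time, also $J(\hat\sigma)=J(\sigma)$.

\emph{Step 1). Locked states.} Consider the restriction of $\eta$ to $\{x_k\in Z_k\}$, and make head and tail conditionally independent. For $z\in Z_k$, consider the colors of positive conditional probability given $x_k=z$. Let $a(z)$ be the first of these that minimizes the conditional mean cost of the tail. Condition the tail starting at $z$ on this color.

The cost does not increase. The joint law of the head and $x_T$ is unchanged, because $x_T$ is a function of $x_k$ here. The states at times $k,\dots,T-1$ are locked. So the new measure is diffuse, has the same ends, and satisfies $\chi(u_k)=a(x_k)$.

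It remains to define $a$ outside $Z_k$ and to treat the restriction of $\eta$ to $\{x_k\notin Z_k\}$, which we again call $\eta$. Under it, $x_j\notin Z_j$ for all $j\le k$. Lemma \ref{lem:reserve} in the Appendix gives a decomposition $\eta=\eta^0+\rho$, a finite partition $\mathcal P$ of $X$, and a number $\theta\in(0,1)$. The reserve $\rho$ is not used until Step 4).

\emph{Step 2). Recombination.} Write $\eta^0=\sigma+\sigma'$, where $\sigma$ is the restriction to the event that $x_k$ is an atom of its conditional law given $x_1$. Under $\sigma'$ that conditional law is atomless. Put
\[
\zeta=\hat\sigma+\sigma'.
\]
This measure has the ends and the cost of $\eta^0$. We check that $\hat\sigma$, and hence $\zeta$, is diffuse.

By the Lusin--Novikov theorem, $\sigma$ is carried by countably many sets $\{x_k=g_i(x_1)\}$ with $g_i$ Borel. So (D1) gives
\[
(x_k,x_T)_\#\sigma\ll\Big(\sum_i2^{-i}(g_i)_\#\mu_1\Big)\otimes\mu_T.
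\]
Under $\sigma$, the conditional law of $x_T$ given $x_k$ is therefore almost surely absolutely continuous with respect to $\mu_T$. Conditional independence yields
\[
(x_j,x_T)_\#\hat\sigma\ll\big((x_j)_\#\sigma\big)\otimes\mu_T,\qquad j\le k.
\]
The case $j=1$ gives (D1). For $j\le k$ the measure $(x_j)_\#\sigma$ is atomless, by (D2) with constant $g$. This gives (D2) for $\hat\sigma$ at these times. For $j>k$ the law of $(x_j,x_T)$ has not changed.

\emph{Step 3). Random coloring.} Let $S$ range over the finitely many sets $E^{-1}(P\times Q)$ with $P,Q\in\mathcal P$. For a bounded Borel function $h\ge0$ on $\Omega$, put
\begin{align*}
e(h)={}&\|\partial(h\zeta)-\partial\zeta\|+|J(h\zeta)-J(\zeta)|\\
&+\sum_S|(h\zeta)(S)-\zeta(S)|.
\end{align*}
We find $a$ and $h$, with $h=0$ outside $\{\chi(u_k)=a(x_k)\}$, for which $e(h)$ is arbitrarily small.

Let $p(z)$ be a Borel version of the conditional distribution of the color given $x_k=z$ under $\sigma$, defined as a probability vector for every $z$. For $0<\delta<1$ set $\bar p_i=(1-\delta)p_i+\delta/N$. Partition $X$ into countably many Borel cells of diameter at most $r$, and attach independent uniform variables on $[0,1)$ to the cells. Set $a(z)=i$ if the variable of the cell containing $z$ lies in $[\sum_{j<i}\bar p_j(z),\sum_{j\le i}\bar p_j(z))$. Define
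\[
h=\frac{1_{\{\chi(u_k)=a(x_k)\}}}{\bar p_{\chi(u_k)}(x_k)}.
\]
With $\mathbb E$ the expectation over the cell variables, $\mathbb Eh(\gamma)=1$ and $0\le h\le N/\delta$. The values of $h$ at two curves are independent when their states at time $k$ lie in different cells. Hence every finite measure $\lambda$ on $\Omega$ satisfies
\[
\mathbb E\Big(\int(h-1)\dd\lambda\Big)^2\le\frac{N^2}{\delta^2}(\lambda\otimes\lambda)\{d(x_k,x_k')\le r\}.
\]
If $(x_k)_\#\lambda$ is atomless, the right side tends to zero as $r\to0$.

This applies to $\cA\zeta$, to each $\zeta|_S$, to almost every conditional law of $\zeta$ given $x_T$, and to almost every conditional law of $\sigma'$ given $x_1$. By dominated convergence, all contributions to $\mathbb Ee(h)$ tend to zero, except possibly the change in the law of $x_1$ under $\hat\sigma$.

Under $\hat\sigma$, the conditional mean of $h$ given the head is $p_{a(z)}(z)/\bar p_{a(z)}(z)$ with $z=x_k$. For every $z$,
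\[
\mathbb E\Big|\frac{p_{a(z)}(z)}{\bar p_{a(z)}(z)}-1\Big|=\sum_i|p_i(z)-\bar p_i(z)|\le2\delta.
\]
Thus $\limsup_{r\to0}\mathbb Ee(h)\le2\delta$. Since $\delta$ is arbitrary, for any $\omega>0$ some realization has $e(h)<\omega$.

\emph{Step 4). Exact marginals.} A measure with ends $(\mu',\nu')$ can be \emph{trimmed} so that its ends are dominated by a given pair $(\mu,\nu)$. To do so, multiply it by
\begin{equation}\label{eq:trim}
\min\Big\{\frac{\dd(\mu\wedge\mu')}{\dd\mu'}(x_1),\ \frac{\dd(\nu\wedge\nu')}{\dd\nu'}(x_T)\Big\}.
\end{equation}
The mass lost is at most $\|\mu-\mu'\|+\|\nu-\nu'\|$.

Choose $\omega\le\eps$ with $2\omega\le\theta\zeta(S)$ whenever $\zeta(S)>0$. Trim $h\zeta$ to the ends $\partial\zeta$. Each $S$ then has mass at least $(1-\theta)\zeta(S)$. Scale down on each $S$ to obtain $\zeta'\le h\zeta$ with
\[
\partial\zeta'\le\partial\zeta,\qquad \zeta'(S)=(1-\theta)\zeta(S).
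\]
Since $\partial\zeta=\partial\eta^0$, the pair $(\alpha,\beta)=\partial\zeta-\partial\zeta'$ satisfies the hypothesis of Lemma \ref{lem:reserve}. Let $\rho'$ be the measure it provides. Then $\zeta'+\rho'$ is diffuse, has ends $\partial\eta$, and costs at most $J(\eta)+2\eps$. Only $\rho'$, whose mass is at most $\eps$, can violate $\chi(u_k)=a(x_k)$. Adding the locked part from Step 1) proves the Claim.

\emph{Step 5). All times simultaneously.} Let $\eta_0$ be a diffuse plan of finite cost and $\eps>0$. Write $L_k$ as a countable positive combination of indicators of Borel sets, and enlarge these sets to open ones. Then add $\sum_i1_{K_i^c}$, where the $K_i\subset X\times U$ are increasing compact sets. By regularity of the laws of $(x_k,u_k)$, this can be done so that the resulting Lagrangian $L^0\ge L$ has cost $J^0(\eta_0)\le J(\eta_0)+\eps$. Each $L_k^0$ is lsc with compact sublevel sets.

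Let $k_n$ run cyclically through $\cI[1,T-1]$. Let $\chi_n(u)$ record which of the first $n$ members of a countable base of $U$ contain $u$. Diffuseness does not involve the Lagrangian, so the Claim can be applied inductively to $\eta_{n-1}$, $L^{n-1}$, $k_n$ and $\chi_n$. With inner regularity, it gives a diffuse plan $\eta_n$, a Borel map $a_n$ and a compact set
\[
C_n\subset\{(x,u):\chi_n(u)=a_n(x)\}
\]
such that
\[
J^n(\eta_n)\le J^{n-1}(\eta_{n-1})+2^{-n}\eps.
\]
Here $J^n$ is the cost for the Lagrangian $L^n$ obtained from $L^{n-1}$ by adding $1_{C_n^c}$ at time $k_n$.

It follows that $J^i(\eta_n)\le J(\eta_0)+2\eps$ for all $i\le n$. The case $i=0$ shows that $(\eta_n)$ is tight. A weak limit point $\eta_\infty$ is a plan, because $E$ is continuous. Each $L^i$ is lsc, so $J^i(\eta_\infty)\le J(\eta_0)+2\eps$ for every $i$. Therefore
\[
J(\eta_\infty)+\sum_n\eta_\infty\{(x_{k_n},u_{k_n})\notin C_n\}\le J(\eta_0)+2\eps.
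\]
By the Borel--Cantelli lemma, $(x_k,u_k)$ lies almost surely in the Borel set $\liminf_{n:\,k_n=k}C_n$. If $(x,u)$ and $(x,u')$ both lie in this set, then $\chi_n(u)=\chi_n(u')$ for arbitrarily large $n$, so $u=u'$. The set is thus contained in the graph of a Borel map $\kappa_k$. Hence $\eta_\infty$ is a feedback plan, and Item 2) follows.

\textbf{Item 3).} \emph{Step 1). Lifting couplings.} Suppose that a finite measure $\fm$ on $\Omega$ satisfies
\begin{equation}\label{eq:ref}
(\mu_1\otimes\mu_T)|_{E(V)}\ll E_\#(\fm|_V)\quad\text{for all open }V\subset\Omega.
\end{equation}
Let $\tau\ll\mu_1\otimes\mu_T$ be a finite measure with $\int c\,\dd\tau<\infty$. The sets $V_j=\{\cA<j\eps\}$ are open. By \eqref{eq:ref}, the restriction of $\tau$ to $\{(j-1)\eps\le c<j\eps\}$ has a density $h_j$ with respect to $E_\#(\fm|_{V_j})$. Then $\tilde\tau=\sum_j(h_j\circ E)\,\fm|_{V_j}$ satisfies
\begin{equation}\label{eq:lift}
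\tilde\tau\ll\fm,\quad E_\#\tilde\tau=\tau,\quad J(\tilde\tau)\le\int(c+\eps)\dd\tau.
\end{equation}

\emph{Step 2). The reference measure.} Under A1, let $\fm$ be a product probability measure on $\Omega$ equivalent to volume. Lemma \ref{lem:smooth}, applied to $E$, gives \eqref{eq:ref}.

An analytic map on a connected domain whose image has positive volume is a submersion almost everywhere. Indeed, Sard's theorem provides a regular point, and analyticity then makes the critical set null. This applies to each $f_k$. It also applies to $E$, which is onto $X\times X$ by \eqref{eq:bound}.

Hence $E_\#\fm\ll\vol\otimes\vol$. A coupling with a density is absolutely continuous with respect to the product of its marginals, so every plan $\eta\ll\fm$ satisfies (D1). By induction on $k$, the law of $(x_k,u_k)$ under $\fm$ is a.c. Thus all $Df_k(x_k,u_k)$ are onto along $\fm$-almost every curve. Fubini's theorem in submersion coordinates for $x_T$ shows that $\fm$ satisfies the hypothesis of Lemma \ref{lem:plateau}. Consequently every plan $\eta\ll\fm$ is diffuse.

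\emph{Step 3). Approximation.} By \eqref{eq:bound}, $\cK$ is finite. Take a plan $\eta$ with $J(\eta)\le\cK+\eps$, and let $0<\delta<1$. Apply Lemma \ref{lem:smooth} to the maps $x_1,x_T$ and each measure $\eta|_{V_j\setminus V_{j-1}}$, with open set $V_j$. Summing gives $\eta'\ll\fm$ with
\[
J(\eta')\le J(\eta)+\eps,\qquad\|\partial\eta'-(\mu_1,\mu_T)\|\le\delta.
\]
Trim $\eta'$ to the ends $(\mu_1,\mu_T)$ by \eqref{eq:trim}. The missing ends $\alpha\le\mu_1$ and $\beta\le\mu_T$ have a common mass $t\le\delta$. Put $\tau=\alpha\otimes\beta/t$, or $\tau=0$ if $t=0$. For small $\delta$,
\[
\int c\,\dd\tau\le\int|g_1|\dd\alpha+\int|g_T|\dd\beta\le\eps.
\]
Add the lift \eqref{eq:lift} of $\tau$ to the trimmed measure. The result is a plan that is absolutely continuous with respect to $\fm$ and costs at most $\cK+4\eps$. It is diffuse, so Item 2) gives $\cD_2\le\cK$.

\textbf{Item 4).} Under A2, each curve has a neighborhood in $\Omega$ of the form $O\times B$ in smooth coordinates $(y,w)$, where $y=x_T$, $O\subset X$ is open, and $B$ is compact and convex with nonempty interior. In the invertible case, take the inputs as $w$ and use the inverse function theorem. In the other case, use the submersion theorem.

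Cover $\Omega$ by countably many such sets $O_i\times B_i$. Let $\fm$ be the sum, with weights $2^{-i}$, of the products of $\mu_T|_{O_i}$ with the uniform distribution on $B_i$. By Lemma \ref{lem:plateau}, $\fm$ satisfies (D2).

To verify \eqref{eq:ref}, let $G\subset X\times X$ be a Borel null set for $E_\#(\fm|_V)$, and write $G^y=\{x:(x,y)\in G\}$. Let $V_{i,y}=\{w\in B_i:(y,w)\in V\}$. For $\mu_T$-almost every $y$ and every $i$ with $y\in O_i$, the set of $w\in V_{i,y}$ with $x_1(y,w)\in G^y$ is null. By the last assertion of Lemma \ref{lem:smooth}, $G^y\cap x_1(y,V_{i,y})$ has zero volume. Taking the union over $i$ and using $\mu_1\ll\vol$ proves \eqref{eq:ref}.

Now \eqref{eq:lift} lifts every coupling $\pi\ll\mu_1\otimes\mu_T$ of finite cost to a diffuse plan, with extra cost at most $\eps$. Item 2) gives $\cD_2\le\cK_{\rm ac}$. In the first two special cases, $\cK^*=\cK$. In the third, every coupling is absolutely continuous with respect to $\mu_1\otimes\mu_T$.

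\textbf{Item 5).} Assumption A1 is preserved by adding $\ell\in\mathcal B$. By coercivity, plans of bounded cost are tight, so optimal plans exist for every $\ell$.

Call a subset of $X\times U$ \emph{$\eps$-thin} if its sections over $X$ have diameter at most $\eps$. Let $\mathcal G_\eps$ consist of those $\ell$ for which there are $\delta>0$ and open $\eps$-thin sets $O_k$ such that every $\delta$-optimal plan for $L+\ell$ satisfies
\begin{equation}\label{eq:thin}
\sum_k\eta\{(x_k,u_k)\notin O_k\}\le\eps.
\end{equation}
This set is open, since a small change of $\ell$ changes the cost of every plan by a uniformly small amount.

To prove density, fix $\ell$ and $t>0$, and let $\cK_\ell$ be the value for $L+\ell$. By hypothesis there is a $t\eps/4$-optimal feedback plan $\eta$, with feedback $\kappa$. Lusin's theorem gives nonempty compact sets $K_k$ on which $\kappa_k$ is continuous, with $\sum_k\eta\{x_k\notin K_k\}\le\eps/4$. Let $\Gamma_k$ be the graph of $\kappa_k|_{K_k}$. By uniform continuity, its open $r$-neighborhood $O_k$ is $\eps$-thin for small $r$. Put $\phi_k=\min\{1,{\rm dist}(\cdot,\Gamma_k)/r\}$.

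Testing with $\eta$ gives $\cK_{\ell+t\phi}\le\cK_\ell+t\eps/2$. So every $t\eps/2$-optimal plan $\eta'$ for $L+\ell+t\phi$ satisfies
\[
\cK_\ell+t\sum_k\int\phi_k(x_k,u_k)\dd\eta'\le\cK_\ell+t\eps.
\]
This implies \eqref{eq:thin} for $\eta'$. Hence $\ell+t\phi\in\mathcal G_\eps$, and $\mathcal G_\eps$ is dense.

By Baire's theorem, $\bigcap_j\mathcal G_{2^{-j}}$ is a dense $G_\delta$. Take $\ell$ in it, with associated sets $O_{k,j}$. By the Borel--Cantelli lemma, under every optimal plan $(x_k,u_k)$ lies almost surely in $\liminf_jO_{k,j}$. This Borel set has at most one point over each $x$. All optimal plans are therefore generated from $\mu_1$ by the same feedback, so they coincide.

An optimal coupling lifts to an optimal plan by a measurable choice of minimizing curves, so it too is unique. Finally, let $v$ be a dual maximizer. The nonnegative residuals
\[
(L_k+\ell_k)(x_k,u_k)+v_{k+1}(x_{k+1})-v_k(x_k)
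\]
have a sum whose mean under the optimal plan is $\cD_1-\cC_2=0$. They vanish almost surely, which is the last assertion.
\end{IEEEproof}

\begin{rem}
Item 2) also repairs the equality of values in the Polish setting of \cite{WR}. Let $c$ be finite and continuous, and let $\Psi(x,y)$ be a Borel choice of minimizing curves. Suppose that, for $\mu_T$-almost every $y$ and all $k<T$, the law of $x\mapsto x_k(\Psi(x,y))$ under $\mu_1$ has no atom outside $Z_k$. Then $\Psi_\#\pi$ is diffuse for every coupling $\pi\ll\mu_1\otimes\mu_T$. Hence $\cD_2\le\cK_{\rm ac}=\cK$.
\end{rem}

\section{Linear Systems with General Marginals}

Let $X=\R^n$, $U=\R^m$ and
\begin{equation}\label{eq:lin}
x_{k+1}=A_kx_k+B_ku_k.
\end{equation}
We assume neither controllability nor invertibility of $A_k$. Write $F_k(z,w)=\Phi_kz+G_kw$ and $R_k={\rm Im}\,G_k$. The states that can occur at time $k$ form the subspace $X_k$ given by $X_1=\R^n$ and $X_{k+1}=A_kX_k+{\rm Im}\,B_k$.

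\begin{thm}\label{thm:lin}
For the system \eqref{eq:lin}, the following are equivalent.

1) $\cD_2=\cM=\cK$ for every a.c.\ $\mu_1$, every $\mu_T$ and all usc Lagrangians $L_k\ge0$.

2) For every $k<T$ with $R_k\ne\{0\}$,
\begin{equation}\label{eq:rank}
\dim X_k+\dim R_k>\dim X_T.
\end{equation}
These conditions hold for every time-invariant system, and whenever all $[A_k\ B_k]$ have rank $n$.
\end{thm}

\begin{IEEEproof}
Let $N_k=\{x_k(\gamma):x_T(\gamma)=0\}$. This is the kernel of the surjection $X_k\to X_T/R_k$ induced by $\Phi_k$. Hence \eqref{eq:rank} says that $N_k\ne\{0\}$. In both special cases the spaces $X_k$ are nonincreasing, which gives 2).

Suppose 2) fails at $k$. Then $x_k$ is a linear function of $x_T$ on $\Omega$. Let $(\mu_1,\mu_T)$ be the ends of the standard Gaussian measure $\eta$ on $\Omega$, and take $|u|^2$ as the Lagrangian. Then $\cK<\infty$. Every plan gives $(x_k,x_T)$ the same law as $\eta$ does. Under this law, $x_T$ given $x_k$ is a nondegenerate Gaussian on a translate of $R_k\ne\{0\}$. Under a feedback plan it would be a function of $x_k$. So $\cD_2=\infty$.

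Suppose 2) holds, and let $\eta$ be a plan of finite cost. Let $P$ be the orthogonal projection onto $R_1^\perp$. Since $R_k\subset R_1$, the quantity
\[
b=Px_T=P\Phi_kx_k
\]
is a function of the state at every time. Disintegrate $\eta$ with respect to $b$ into probability measures $\eta^b$ with ends $(\mu^b,\nu^b)$. For almost every $b$, the cost $J(\eta^b)$ is finite, $\nu^b$ is carried by $\{Py=b\}$, and $\mu^b$ is a.c.\ on the affine space $H_b=\{x:P\Phi_1x=b\}$. Fix such a $b$.

The linear map $E$ is open onto its image, so $c$ is usc on this image, which contains $H_b\times\{Py=b\}$. The construction \eqref{eq:block} on this product gives a coupling $\pi\ll\mu^b\otimes\nu^b$ of $\mu^b$ and $\nu^b$ with cost at most $J(\eta^b)+\eps$. Lift $\pi$ by drawing the curve from the standard Gaussian measure on the affine space $E^{-1}(x,y)$, conditioned on the nonempty relatively open set $\{\cA<c(x,y)+\eps\}$.

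Given $x_T=y$, this lift is a.c.\ on the affine space $\{x_T=y\}$, because $x_1$ maps that space onto $H_b$ with fibers $E^{-1}(x,y)$. The conditional law of $x_k$ is thus a.c.\ on a translate of $N_k$. If $R_k\ne\{0\}$, it is atomless by 2). If $R_k=\{0\}$, then $Z_k=X$. So the lift is diffuse for the marginals $(\mu^b,\nu^b)$. Item 2) of Theorem \ref{thm:main} gives a feedback plan $\tilde\eta^b$ with these ends and cost at most $J(\eta^b)+3\eps$.

The probability measures $\lambda$ on $\Omega$ under which $u_k$ is a Borel function of $x_k$ form a Borel set. Indeed, they are the zeros of the usc functional
\[
\lambda\mapsto\inf_{g\in C(\R^n,\R^m)}\int\min\{1,|u_k-g(x_k)|\}\dd\lambda.
\]
By the Jankov--von Neumann theorem we may therefore choose $\tilde\eta^b$ measurably in $b$. Their mixture is a plan of cost at most $J(\eta)+3\eps$. Since $x_k$ determines $b$, the conditional law of $u_k$ given $x_k$ under the mixture is also a conditional law under almost every $\tilde\eta^b$. It is thus almost surely a Dirac mass. The mixture is a feedback plan, and $\cD_2\le\cD_1=\cK$.
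\end{IEEEproof}

In particular, Item 5) of Theorem \ref{thm:main} applies to these systems whenever $\mu_1$ is a.c., $L$ is coercive and $\cK<\infty$.

\section{Examples}

The first two examples satisfy all the hypotheses of \cite[Theorem 1]{WR} and have $\cD_2>\cM$.

\begin{example}[A singular target]\label{ex:atom}
Let $X=U=[-1,1]$, $T=3$, $L=0$ and $f(x,u)=(1-x^2/2)u$. The inputs $(0,y)$ steer any $x$ to $y$, so $c\equiv0$. Let $\mu_1$ be uniform and $\mu_3=(\delta_{-1}+\delta_1)/2$. Then $\cM=0$. However, $|x_3|=1$ forces $x_2=0$, from which a feedback reaches only one point. So $\cD_2=\infty$. The only part of A1 that fails is the absolute continuity of $\mu_T$.
\end{example}

\begin{example}[Plateaus]\label{ex:plateau}
Let $X=U=\R/\mathbb Z$, $T=3$ and $f(x,u)=x+\psi(u)$. Here $\psi$ is smooth and onto, equals $0$ on an open arc $U_0$, and equals $1/2$ on an open arc $U_1$. Fix $u^i\in U_i$, $I=[0,0.2]$ and $I'=(-0.05,0.25)$. Let $L_1=0$. Let $L_2$ be smooth with values in $[0,1]$, equal to $0$ on $I\times\{u^0,u^1\}$ and to $1$ outside $I'\times(U_0\cup U_1)$. Let $\mu_1$ be uniform on $X$, and $\mu_3$ uniform on $I\cup(I+1/2)$.

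The cost $c(x,y)=\min_uL_2(y-\psi(u),u)$ is continuous and vanishes for $y$ in the support of $\mu_3$. So $\cM=0$. Given a feedback plan, put $W_i=\{z\in I':\kappa_2(z)\in U_i\}$. These sets are disjoint. If $x_2\in W_0\cup W_1$, then $x_3\in W_0\cup(W_1+1/2)$. The latter set has length at most $0.3$, hence $\mu_3$-measure at most $3/4$. Otherwise the cost is $1$. Thus $\cD_2\ge1/4$. In A1 only analyticity fails, and in A2 only the absence of plateaus.
\end{example}

\begin{example}[Lack of controllability]
Let $X=\R^2$, $U=[-1,1]$, $T=2$, $L=0$ and $f(x,u)=x+(u,u^2)$. Let $\mu_1$ be uniform on $[0,1]^2$, and let $\mu_2$ be the average of its translates by $(\pm1,1)$. Then $\cK=0$. Comparing means forces $u=\pm1$. A feedback then moves the mass onto a set of area at most $1$, whereas $\mu_2$ is uniform on a set of area $2$. So $\cD_2=\infty$. Thus \eqref{eq:bound} cannot be omitted from A1, and $\cK_{\rm ac}$ cannot be replaced by $\cK$ in Item 4).
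\end{example}

\begin{example}[A discontinuous cost]
Let $X=U=\R$, $T=2$, $f(x,u)=x+u^3-3u$ and $L=u^2$. The cost jumps from $1$ to $4$ at $|y-x|=2$, so neither \cite{WR} nor Pratelli's theorem applies. Since $c\le4+|x|+|y|$, Items 3) and 5) apply to all a.c.\ marginals with finite first moments.
\end{example}

\begin{example}[No optimal feedback]
Let $X=U=[-1,1]$, $T=3$, $f(x,u)=u$, $L_1=0$ and $L_2=x^2$, with uniform marginals. Then A1 holds, $\cD_2=0$, and every transport map is optimal for $\cM$. A feedback of zero cost would have $x_2=0$ and hence constant $x_3$. So the perturbation in Item 5) is needed, even when an optimal Monge map exists.
\end{example}

\section{Conclusion}

Deterministic feedback realizes the Kantorovich value of dDOT whenever diffuse plans approach that value. This gives the equivalence for analytic systems under A1, a criterion for smooth systems under A2, and a characterization for linear systems. The nonlinear conditions are sufficient, and we do not claim that they are necessary. The feedback laws obtained are only Borel measurable. Their regularity and computation remain open.

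\section{Appendix}

\begin{lem}[Reserve]\label{lem:reserve}
Let $\eta$ be a measure on $\Omega$ of mass at most $1$ and finite cost that satisfies (D1), and let $0<\eps<1$. There are nonnegative measures with $\eta=\eta^0+\rho$, a finite Borel partition $\mathcal P$ of $X$, and $\theta\in(0,1)$ with the following property. Write $(\mu^0,\nu^0)=\partial\eta^0$. Suppose that $0\le\alpha\le\mu^0$, $0\le\beta\le\nu^0$ and
\[
\alpha(P)=\theta\mu^0(P),\quad\beta(P)=\theta\nu^0(P)\quad\text{for all }P\in\mathcal P.
\]
Then there is a nonnegative $\rho'\ll\eta$ of mass at most $\eps$ with $\partial\rho'=\partial\rho+(\alpha,\beta)$ and $J(\rho')\le J(\rho)+\eps$.
\end{lem}

\begin{IEEEproof}
Choose $M\ge1$ with $\eta\{\cA>M\}<\eps/5$, and let $\eta_M=\eta|_{\{\cA\le M\}}$. Let $\pi=E_\#\eta_M$ have Borel density $p$ with respect to $\mu_1\otimes\mu_T$. Put $q=\min\{p,1\}$ and
\[
W(x,y)=\iint q(x,y')q(x',y')q(x',y)\dd\mu_1(x')\dd\mu_T(y').
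\]
Let $q_0=q1_{\{W=0\}}$. Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\Big(\int q_0\Big)^4&\le\int q_0(x,y)q_0(x,y')q_0(x',y')q_0(x',y)\\
&\le\int q_0W=0,
\end{align*}
where $x,x'$ are integrated against $\mu_1$ and $y,y'$ against $\mu_T$. So $W>0$ holds $\pi$-almost everywhere. Choose $s\in(0,1)$ with $\pi\{W<3s\}<\eps/5$.

The maps $x\mapsto q(x,\cdot)\in L^1(\mu_T)$ and $y\mapsto q(\cdot,y)\in L^1(\mu_1)$ are Borel with values in separable spaces. Partition $X$ into Borel sets $P_1,P_2,\dots$ on which both oscillate by at most $s$. Then $W$ oscillates by at most $2s$ on each $P_i\times P_j$. Choose $B=P_1\cup\dots\cup P_l$ with $\pi((B\times B)^c)<\eps/5$, and let $\mathcal P=\{P_1,\dots,P_l,X\setminus B\}$. Set $\delta=\eps/(5M)$, $\theta=\delta s$ and
\[
\eta^0=(1-\delta)\,\eta_M|_{E^{-1}((B\times B)\cap\{W\ge3s\})}.
\]
Then $\rho=\eta-\eta^0$ has mass at most $4\eps/5$, and $\rho\ge\delta\eta_M$. Moreover $W\ge s$ throughout each rectangle $P\times Q$, with $P,Q\in\mathcal P$, that is charged by $E_\#\eta^0$.

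Given $\alpha$ and $\beta$, sum over these rectangles to define
\[
\tau=\sum_{P,Q}\theta\,(E_\#\eta^0)(P\times Q)\,\frac{\alpha|_P}{\alpha(P)}\otimes\frac{\beta|_Q}{\beta(Q)}.
\]
This measure has marginals $\alpha,\beta$ and mass at most $\theta$, and it is carried by $\{W\ge s\}$. It is the $(x,y)$-marginal of
\[
\Lambda=\frac{q(x,y')q(x',y')q(x',y)}{W(x,y)}\,\dd\tau(x,y)\dd\mu_1(x')\dd\mu_T(y').
\]
Let $\pi^+$ be the sum of the $(x,y')$- and $(x',y)$-marginals of $\Lambda$, and let $\pi^-$ be its $(x',y')$-marginal. The signed measure $\pi^+-\pi^-$ has marginals $\alpha,\beta$. Since $q\le\min\{p,1\}$,
\[
\pi^-\le\delta\pi,\qquad \pi^+\le\frac qs\,(\alpha\otimes\mu_T+\mu_1\otimes\beta)\ll\pi.
\]
Therefore
\[
\rho'=\rho+\Big(\frac{\dd(\pi^+-\pi^-)}{\dd\pi}\circ E\Big)\eta_M
\]
is nonnegative and has the required ends. Its mass is at most $4\eps/5+\theta\le\eps$, and $J(\rho')\le J(\rho)+2\theta M\le J(\rho)+\eps$.
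\end{IEEEproof}

\begin{lem}[Smoothing]\label{lem:smooth}
Let $V$ be a relatively open subset of a domain $D$, and let $\eta$ be a finite measure on $V$. Let $\Phi_1,\Phi_2$ be smooth maps from $D$ to manifolds such that both $(\Phi_i)_\#\eta$ are a.c. For every $\delta>0$ there is a measure $\eta'\ll\vol|_V$ of the same mass with $\|(\Phi_i)_\#(\eta'-\eta)\|<\delta$ for $i=1,2$. Moreover, every smooth map $\Phi$ from $D$ to a manifold satisfies $\vol|_{\Phi(V)}\ll\Phi_\#(\vol|_V)$.
\end{lem}

\begin{IEEEproof}
Split $\eta$ into countably many pieces and normalize. We may then assume that $\eta$ is a probability measure on a compact convex set $B\subset V$ with nonempty interior in a chart, and that each $\Phi_i(B)$ lies in a chart. Let $\gamma$ have law $\eta$, and let $\xi$ be independent and uniform on $B$. For $0<r<1$, the point $\gamma_r=\gamma+r(\xi-\gamma)$ has an a.c.\ law on $B$. It suffices to show, for $\Phi=\Phi_i$, that the law of $\Phi(\gamma_r)$ tends to $\Phi_\#\eta$ in total variation.

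By Sard's theorem and the absolute continuity of $\Phi_\#\eta$, almost every $\gamma$ is a regular point. Fix such a $\gamma$. The maps $\xi\mapsto(\Phi(\gamma_r)-\Phi(\gamma))/r$ converge in $C^1$ near $B$ to the affine surjection $\xi\mapsto D\Phi(\gamma)(\xi-\gamma)$. Their laws converge in total variation to the law $\lambda_\gamma$ of this limit. To see this, append linear coordinates that make the limit invertible, and use the change of variables formula and Scheff\'e's lemma. The same argument shows that $\gamma\mapsto\lambda_\gamma$ is continuous in total variation on the regular set.

Given $\omega>0$, partition the regular set into countably many Borel sets $S_j$ on which $\lambda_\gamma$ is within $\omega$ of a fixed probability measure $\lambda^j$. Up to an error $\omega+o(1)$, the law of $\Phi(\gamma_r)$ equals
\[
\sum_j\Phi_\#(\eta|_{S_j})*(r\,{\rm Id})_\#\lambda^j.
\]
This tends to $\Phi_\#\eta$, because translation is continuous in $L^1$. Letting $\omega\to0$ proves the first assertion.

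For the second, let $G\subset\Phi(V)$ be Borel with finite positive volume. Lift $\vol|_G$ to $V$ by a measurable section of $\Phi$, and apply the first assertion. For small $\delta$, the measure $\eta'$ charges $\Phi^{-1}(G)$. Hence $\vol(V\cap\Phi^{-1}(G))>0$.
\end{IEEEproof}

\begin{lem}\label{lem:plateau}
Let $X,U$ be domains, and let the system be smooth without plateaus. Let $\Omega^\circ$ be the open set of interior curves along which all $Df_k(x_k,u_k)$ are onto. Let $\fm$ be a finite measure on $\Omega^\circ$ whose conditional laws given $x_T=y$ are a.c.\ on the manifolds $\Omega^\circ\cap\{x_T=y\}$. Then $\fm$ satisfies (D2).
\end{lem}

\begin{IEEEproof}
The tail map $\Theta=(x_k,u_k,\dots,u_{T-1})$ is a submersion on $\Omega^\circ$, and $F_k$ is a submersion on the open set $\Theta(\Omega^\circ)$. If nonempty, $Y=\Theta(\Omega^\circ)\cap F_k^{-1}(y)$ is therefore a manifold of dimension $d=\dim U^{T-k}$, and $\Theta$ restricts to a submersion from $\Omega^\circ\cap\{x_T=y\}$ onto $Y$.

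Let $z\notin Z_k$. Since there are no plateaus, $Y\cap(\{z\}\times U^{T-k})$ has zero $d$-dimensional Hausdorff measure, so it is null in $Y$. Its preimage under a submersion is null. Thus $\{x_k=z\}$ has conditional measure zero given $x_T=y$. Taking $z=g(y)$ and integrating over $y$ gives (D2).
\end{IEEEproof}

\end{document}
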